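# Gaussian Process regression over multivariate probability measures: on the optimal distortion between Wasserstein and Euclidean distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Squared Exponential kernel is a valid covariance on univariate probability measures, but not on multivariate ones. This paper determines how closely a valid covariance can follow the quadratic Wasserstein distance on a cube of fixed dimension $d\ge3$. At distance $r$, the least possible loss is
$$\exp\Big(\Theta\big(\sqrt{\log(1/r)\,\log\log(1/r)}\big)\Big).$$
The same order, with $n$ in place of $1/r$, is the optimal distortion of $n$-point clouds on a grid of side $n$, both in Hilbert space and in $L_1$. The lower bound comes from nested networks of switches. The matching embedding comes from a multiscale equilibrium problem and iterated coherent states.

## 1 Introduction

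### 1.1 Motivation

Gaussian Process (GP) regression over probability measures needs a covariance that is large for similar measures and small for dissimilar ones. Candelieri, Ponti and Archetti (2022) measure similarity by the Wasserstein distance $W_2$. They relate the Wasserstein Squared Exponential (WSE) kernel to a Euclidean one through length-scales that depend on the pair of inputs. Their analysis is univariate, and they leave open the multivariate case, where the WSE kernel is not Positive Definite (PD).

The underlying question is quantitative: *by how much must the length-scale vary for the WSE kernel to become a valid covariance?* This amounts to asking how much an embedding into Hilbert space must distort $W_2$.

### 1.2 Related works

On the line, quantile functions give an isometric embedding, used for GP regression by Bachoc et al. (2017). In higher dimension, the sliced, kernel mean and linearized transport embeddings are bi-Hölder on compactly supported measures (Letrouit and Mérigot, 2026). Their guarantees lose a fixed power of the distance. For linearized transport, the sharp exponent is $1/3$ (OpenAI, 2026). For $n$-point clouds, Dym et al. (2025) obtain distortion of order about $n^2$ by sorting projections.

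Andoni, Naor and Neiman (2016, 2018) proved that $W_2$ over $\mathbb R^3$ has no uniform embedding into Hilbert space, with quantitative lower bounds of logarithmic type; see also Blum-Smith et al. (2025). For $W_1$ on grids, the $L_1$ distortion is logarithmic (Charikar, 2002; Indyk and Thaper, 2003; Gartland and Ostrovskii, 2026).

Several ingredients below have earlier sources.

- Transport along wires in $\mathbb R^3$ is due to Andoni, Naor and Neiman.
- The use of Fourier analysis against embeddings follows Khot and Naor (2006).
- Lemma 2 combines a geometric graph in the spirit of Feige and Schechtman (2002), edge sampling (Karger, 1999) and random balls (Charikar et al., 1998).
- The upper bound uses exponential clustering, related to Miller, Peng and Xu (2013), and Heisenberg group kernels, related to Lee and Naor (2006).
- Its balance between the number of stages and the loss per stage also appears in Ostrovsky and Rabani (2007).

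### 1.3 Contributions

Put $\Upsilon(t)=\sqrt{\log t\,\log\log t}$ for $t\ge16$, and $\Upsilon(t)=\Upsilon(16)$ otherwise. We prove:

- for $d\ge3$, every 1-Lipschitz map into Hilbert space loses a factor $e^{c\Upsilon(1/r)}$ at every small scale $r$ (Theorem 1);
- in every dimension, a single 1-Lipschitz map loses at most $e^{C_d\Upsilon(1/r)}$, at all scales simultaneously (Theorem 2);
- the same order is optimal among all GP covariances (Theorem 3), and for embeddings of point clouds into Hilbert space or $L_1$ (Corollary 3.1).

### 1.4 Organization of the paper

Sec. 2 collects the background. Sec. 3 and Sec. 4 prove the lower and upper bounds, with independent notation. Sec. 5 returns to GP regression, and Sec. 6 discusses limitations.

## 2 Background

### 2.1 Gaussian Process regression

A symmetric kernel is a valid GP covariance exactly when it is positive semidefinite, that is, when $k(\mu,\nu)=\langle\Psi(\mu),\Psi(\nu)\rangle$ for some Hilbert-valued map $\Psi$. For any Hilbert-valued $\Phi$ and any length-scale $\rho>0$, the kernel
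$$k_\Phi(\mu,\nu)=\exp\big(-\|\Phi(\mu)-\Phi(\nu)\|^2/2\rho^2\big)$$
is valid, and it is PD if $\Phi$ is injective. The WSE kernel has $W_2(\mu,\nu)$ in place of the norm.

### 2.2 Wasserstein distance and Optimal Transport theory

For measures of equal mass, $W_2^2(\mu,\mu')$ is the minimum of $\int|x-x'|^2d\gamma$ over their couplings $\gamma$. Let $\mathcal P_d$ be the space of probability measures on $[0,1]^d$ with this distance. We use three standard facts (Ambrosio, Gigli and Savaré, 2008, Chapters 6–8).

- An optimal $\gamma$ is supported in the subdifferential of a convex function. The laws $\mu_t$ of $x_t=(1-t)x+tx'$ form a geodesic.
- If $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$, then $W_2^2(\mu_0,\mu_1)\le\int_0^1\!\int|v_t|^2d\mu_t\,dt$ (the Benamou–Brenier bound).
- $\mathcal P_d$ has nonnegative Alexandrov curvature. Hence a Lipschitz map from any subset of $\mathcal P_d$ into Hilbert space extends to $\mathcal P_d$ with the same constant (Lang and Schroeder, 1997).

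Throughout, $c,C$ are positive absolute constants that may change between lines.

**Lemma 1.** *Let $\mu,\mu'$ be probability measures on a compact convex set $\Omega$ of diameter $1$, and let $W=W_2(\mu,\mu')$. There is a function $u$ with 2-Lipschitz gradient such that $h=|\nabla u|\le4$ on $\Omega$ and*
$$\int u\,d(\mu'-\mu)\ge W^2/2,\qquad \int h^2d(\mu+\mu')\le8W^2 .$$

**Proof.** Let an optimal $\gamma$ be supported in $\partial\varphi$. The function $e(z)=\min_x\{\varphi(x)+|z-x|^2/2\}$ is convex with 1-Lipschitz gradient, and $\nabla e(x+x')=x'$ on the support of $\gamma$. Thus $u(z)=e(2z)-|z|^2$ has 2-Lipschitz gradient, equal to $x'-x$ at $(x+x')/2$. This gives $u(x')-u(x)\ge|x'-x|^2/2$ and $h(x),h(x')\le2|x'-x|$, from which all claims follow. QED.

## 3 On the distortion that no embedding can avoid

**Theorem 1.** *There are $c,r_0>0$ with the following property. Let $d\ge3$ and $r\le r_0$, and let $\Phi$ be a 1-Lipschitz map from $\mathcal P_d$ into a Hilbert space. Then some $\mu,\nu$ satisfy*
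$$W_2(\mu,\nu)\ge r,\qquad\|\Phi(\mu)-\Phi(\nu)\|\le r\,e^{-c\Upsilon(1/r)} .$$

It suffices to treat $d=3$. Let $m$ be a large integer, and put
$$K=m^{m/100},\qquad J=\lfloor m/100\rfloor,\qquad k=90m\log m,\qquad\eta=m^{-0.1m}.$$
We build a network with $J$ levels. Each level multiplies the true transport cost by at least $m$, but multiplies our bound on the cost seen by $\Phi$ by only $Cm^{3/4}$.

### 3.1 The base graph

For a vertex set $S$, let $|S|$ be the fraction of vertices in $S$, and $\partial S$ the fraction of edges with exactly one end in $S$.

**Lemma 2.** *There are a graph $G$ with $n_0\le m^{2m}$ vertices and a finite family $\mathcal B$ of vertex sets such that:*

*(a) $\partial S\ge m^{-3/4}\min(|S|,\eta)$ whenever $|S|\le2/3$;*

*(b) every walk with at most $m$ steps is contained in a member of $\mathcal B$;*

*(c) each vertex lies in at most $k$ members, and each member has $|B|\le m^{-0.27m}$.*

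**Proof.** *A dense graph.* Let $q$ be odd with $|q-m^{1.3}|\le1$. On $\mathbb Z_q^m$, join $v$ to $v+s$ for every $s\in\{\pm1\}^m$. Put $\partial_*S=\Pr(v\in S,\ v+s\notin S)$ for uniform $v,s$.

Draw an independent uniform bias in $[0,1]$ for each coordinate, and then draw $t$ conditionally independent steps with these biases. Each step is uniform on $\{\pm1\}^m$. Their sum $w_t$ has independent coordinates, uniform on $\{-t,-t+2,\dots,t\}$. Therefore
$$t\,\partial_*S\ge\Pr(v\in S,\ v+w_t\notin S).$$
Taking $t=q-1$ gives $\partial_*S\ge|S|/3q$ for $|S|\le2/3$.

Now take $t=\lceil m^{0.72}\rceil$. The Fourier coefficients of one coordinate of $w_t$ are values of a Dirichlet kernel. Suitably indexed by $|\chi|<q/2$, they satisfy $a(\chi)^2\le(1+ct^2\chi^2/q^2)^{-1}$. Hence
$$\sum_\chi a(\chi)^{2m}\le1+\frac{Cq}{t\sqrt m}\le Cm^{0.08}.$$
So at most $(Cm^{0.08})^m\le1/(4q\eta)$ Fourier coefficients of $w_t$ exceed $1/2$. For $|S|\le q\eta$, Parseval's identity gives
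$$\Pr(v\in S,\ v+w_t\in S)\le|S|/2+|S|^2/(4q\eta)\le3|S|/4 .$$
Together, the two estimates give $\partial_*S\ge\min(|S|,\eta)/4t$ for $|S|\le2/3$.

*Sampling.* Keep each edge independently with probability $m^4/2^m$, obtaining $G$. A set of $i\le2n_0/3$ vertices has at least $im^{2.5}$ boundary edges in expectation. By Chernoff's inequality and a union bound, with high probability every such set keeps half its expected boundary, and all degrees are at most $2m^4$. This gives (a).

A sum $w$ of $i\le m$ independent uniform steps satisfies $\mathbb E e^{|w|^2/4m}\le2^{m/2}$. So the expected number of self-avoiding paths of $G$ with at most $m$ steps and displacement above $m^{1.01}$ is at most
$$m\,n_0\,m^{4m}2^{m/2}e^{-m^{1.02}/4}=o(1).$$
Fix $G$ with no such path. The vertices of any walk from $v_0$ with at most $m$ steps then have the form $v_0+y_i$, with $|y_i|\le m^{1.01}$. There are at most $m^{7m}$ such walks.

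*Covering.* Put $w=m^{1.02}$, and let $D\subset\mathbb R^m$ be the centred ball of radius $w\sqrt m$. Draw a Poisson process on $(\mathbb R/q\mathbb Z)^m$ with intensity $30m\log m/\operatorname{vol}D$. For each of its points $x$, put into $\mathcal B$ the reduction modulo $q$ of $(x+D)\cap\mathbb Z^m$. Each member has density at most $(Cw/q)^m$. With the Poisson tail bound, this gives (c) with high probability.

Fix a walk, and let $z$ be uniform in $D$. With probability at least $1/2$, we have $|z|^2\le w^2(m-1)$. Also $\Pr(|\langle z,e\rangle|>\tau w)\le2e^{-\tau^2/2}$ for unit vectors $e$. Taking $\tau=m^{0.005}$, we get with probability $1-o(1)$ that
$$\|z\|_\infty<q/2\qquad\text{and}\qquad2|\langle z,y_i\rangle|+|y_i|^2\le w^2\ \text{ for all }i .$$
Hence the centres whose set contains the walk occupy volume at least $\operatorname{vol}D/3$ in the torus. The walk is missed with probability at most $m^{-10m}$, which gives (b). QED.

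### 3.2 Hidden signs

Define a graph $\widehat G$ as follows. Its vertices are the pairs $(v,\beta)$, where $\beta$ assigns a sign to each member of $\mathcal B$ containing $v$. Join $(v,\beta)$ to $(v',\beta')$ if $vv'$ is an edge of $G$ and $\beta,\beta'$ agree wherever both are defined. This graph has at most $e^{Cm\log m}$ vertices.

For $b\in\{\pm1\}^{\mathcal B}$, write $(v,b)$ for the vertex obtained by restricting $b$. By Lemma 2(b), **every walk from $(v,b)$ to $(v',-b)$ has more than $m$ steps**, since a shorter walk preserves some sign.

**Lemma 3.** *Fix a real function $\xi$ on the vertices of $\widehat G$, and put $f_b(v)=\xi(v,b)-\xi(v,-b)$. For all $b$ outside a set $\mathcal A_\xi$ of probability at most $e^{-K^4}$,*
$$\big|\operatorname{avg}_vf_b(v)\big|\le m^{3/4}\operatorname{avg}_{vv'\in E(G)}|f_b(v)-f_b(v')| .$$

**Proof.** For $\tau\ge0$ let $S_\tau^\pm=\{\pm f_b>\tau\}$. The function $|S^+_\tau|-|S^-_\tau|$ is odd in $b$. Flipping $b_B$ changes it by at most $2|B|$, and $\sum_B|B|^2\le km^{-0.27m}$. By the bounded differences inequality, its modulus exceeds $\eta$ with probability at most $2\exp(-m^{0.07m}/2k)$.

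As $\tau$ varies, at most $e^{Cm\log m}$ different functions of $b$ arise. So, outside probability $e^{-K^4}$, the modulus is at most $\eta$ for all $\tau$. Both sets then have density at most $2/3$, and Lemma 2(a) gives
$$\big||S^+_\tau|-|S^-_\tau|\big|\le\sum_\pm\min(|S_\tau^\pm|,\eta)\le m^{3/4}(\partial S^+_\tau+\partial S^-_\tau).$$
Integrate in $\tau$. QED.

### 3.3 From networks to probability measures

A *network* has two terminals and two kinds of edges, *gaps* and *switches*. Every edge $e$ has a length $\ell_e$. A switch has length $1$, has a mass $h_e$, and is either open or closed.

A network of level $0$ is one gap of length $m^{-J}$. A network of level $j\ge1$ has terminals $s,t$, joined in parallel by one *block* for each integer $i$ with
$$|i|\le200(J-j)+1.\tag{1}$$
Block $i$ is a copy of $\widehat G$ in which every edge is replaced by a network of level $j-1$. Each vertex of this copy is joined to both $s$ and $t$ by switches of mass $h=K^{2-i}/n_0$.

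Each block has its own sign vector $b$. Its closed switches are those from $s$ to $(v,b)$ and from $t$ to $(v,-b)$, for all $v$. A *state* $\mathbf b$ lists the sign vectors of all blocks.

If closed switches are given length zero, the terminals of a level $j$ network are at distance at least $m^{j-J}$. Indeed, a path avoiding open switches crosses more than $m$ networks of level $j-1$.

Take a network of level $J$, and add a gap of length $1$ between its terminals. Let $V$ be its vertex set. Choose $N=e^{C_0m^2\log m}$ larger than the number of vertices and edges, and larger than $K^{200J+300}$.

**Realization in $\mathbb R^3$.** Number the vertices and the edges. Represent vertex $v$ by the segment $[0,4N]\times\{4v\}\times\{0\}$. For an edge $e=vv'$, work in the plane $x_1=4e$. Raise a post of height $4$ from each of the two segments, and join the tops by a bar. Remove an opening of length $\sqrt{\ell_e}$ from the middle of the bar. Each vertex is now a connected *conductor*. Mark a point $p_v$ on it, and let $p_*$ be a further point at distance $4$ from the structure.

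For $x\in Q=[-N^4,N^4]^V$, let $\mu_{\mathbf b,x}$ be the sum of:

- $N^{10}$ times length measure on the conductors;
- atoms of mass $N^{10}$ at $p_*$, at each $p_v$, and at both ends of each opening;
- for each switch, the mass $h_e$, spread uniformly over its opening if it is closed, and placed at a fixed end otherwise;
- the signed measure $\sum_vx_v(\delta_{p_v}-\delta_{p_*})$.

These are positive measures with a common mass of at most $CN^{12}$. Write $\mathsf W$ for their Wasserstein distance. If $r\le N^{-8}$, normalizing and rescaling places them in $\mathcal P_3$ with $W_2=r\mathsf W$. We need three estimates.

*Changing the state.* The cost $\mathsf W^2(\mu_{\mathbf b,x},\mu_{\mathbf b',x})$ is at most the total mass of the switches that change.

*Sending a flow.* Let $f$ be a flow on the gaps and closed switches, with $|f_e|\le N$ and divergence $\sigma\in\mathbb R^V$. Put
$$\operatorname{cost}(f)=\sum_{\rm gaps}\ell_e|f_e|+\sum_{\rm closed}f_e^2/h_e .$$
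For $x,x+\sigma\in Q$ we have
$$\mathsf W^2(\mu_{\mathbf b,x},\mu_{\mathbf b,x+\sigma})\le2\operatorname{cost}(f)+CN^{-4}.\tag{2}$$
To see this, first carry the mass $|f_e|$ across each gap. Then interpolate linearly to the target, sending flux along conductors and closed switches, and apply the Benamou–Brenier bound. The conductors have total length at most $CN^2$ and carry flux at most $N^2$, so they contribute at most $CN^{-4}$.

*A distant pair.* Let $\sigma_0$ be the unit transfer between the top terminals $s,t$. Then
$$\mathsf W^2(\mu_{\mathbf b,x},\mu_{\mathbf b,x+\sigma_0})\ge1.\tag{3}$$
Indeed, let $u$ be the network distance from $s$, with closed switches of length zero, truncated at $1$. Extend $u$ as a constant on each conductor and closed switch, and put $u(p_*)=0$. Points of the support at distance below $1$ with different values lie on opposite sides of one gap. Hence $|u(p)-u(p')|\le|p-p'|^2$ on the support. Since $u(t)-u(s)=1$, (3) follows.

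### 3.4 Proof of Theorem 1

Choose $m$ maximal with $r\le N^{-8}$, so that $m\log m\asymp\Upsilon(1/r)$. By Sec. 2.1, there is a map $\Psi$ into a unit sphere with
$$\|\Psi(\mu)-\Psi(\nu)\|^2=2-2e^{-\|\Phi(\mu)-\Phi(\nu)\|^2/2r^2}\le\mathsf W^2(\mu,\nu).$$
Put $g_{\mathbf b}(x)=\Psi(\mu_{\mathbf b,x})/\sqrt{\operatorname{vol}Q}$ on $Q$, and zero elsewhere. Then $\pi_{\mathbf b}(\xi)=\|\widehat g_{\mathbf b}(\xi)\|^2$ is a probability density on $\mathbb R^V$. Plancherel's identity gives
$$\int(\sqrt{\pi_{\mathbf b}}-\sqrt{\pi_{\mathbf b'}})^2\le\text{mass of the switches that change},\tag{4}$$
$$\int\min(1,\langle\xi,\sigma\rangle^2)\,\pi_{\mathbf b}(\xi)\,d\xi\le C(\operatorname{cost}(f)+N^{-2}).\tag{5}$$
For (5), apply (2) to $\tau f$ and average over $\tau\in[0,1]$. The boundary of $Q$ contributes at most $\|\sigma\|_1/N^4\le2N^{-2}$. All flows used below cost at least $1/N$, so the term $N^{-2}$ can be dropped.

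For a copy of a level $j$ network, let $\theta$ be the difference of $\xi$ between its terminals. Define
$$Z_j=\max\ \mathbb E\int|\theta|\,\mathbf 1\{K^i\le|\theta|<K^{i+1}\}\,\pi_{\mathbf b}(\xi)\,d\xi .$$
Here $\mathbb E$ averages over the signs inside the copy. The maximum is over all copies, all signs outside the copy, and all $i$ satisfying (1).

At level $0$, the flow $1/\lambda$ in (5) gives $\pi_{\mathbf b}(|\theta|\ge\lambda)\le Cm^{-J}/\lambda$. Splitting the window $[K^i,K^{i+1})$ dyadically yields $Z_0\le Cm^2m^{-J}$.

We claim that
$$Z_j\le Cm^{3/4}Z_{j-1}+Ck/K.\tag{6}$$
Fix $i$, put $\Lambda=K^i$, and consider block $i$ with its sign vector $b$. Set
$$\alpha_v^+=\xi(v,b)-\xi(s),\qquad\alpha_v^-=\xi(v,-b)-\xi(t),$$
so that $f_b(v)=\theta+\alpha_v^+-\alpha_v^-$. We discard three events.

1. *$|\operatorname{avg}_v(\alpha^+_v-\alpha^-_v)|>\Lambda/2$.* Send $1/(\Lambda n_0)$, suitably oriented, through each of the $2n_0$ closed switches. This costs $2/(\Lambda K^2)$. By (5), the event has probability at most $C/(\Lambda K^2)$.

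2. *Some $|\alpha_v^\pm|>\Lambda n_0$.* Use the same flow on one switch at a time and sum. The same bound results.

3. *$b\in\mathcal A_\xi$.* The logarithmic Sobolev inequality on the cube (Gross, 1975) states that $\operatorname{Ent}(g^2)\le\frac12\sum_B\mathbb E(g(b)-g(b^B))^2$, where $b^B$ has the sign of $B$ flipped. Testing the entropy against $\frac12K^4\mathbf 1_{\mathcal A_\xi}$ gives
$$\mathbb E[g^2\mathbf 1_{\mathcal A_\xi}]\le K^{-4}\sum_B\mathbb E(g(b)-g(b^B))^2+e^{-K^4/2}\,\mathbb Eg^2 .$$
Apply this to $g=\sqrt{\pi_{\mathbf b}(\xi)}$, with all other signs fixed, and integrate in $\xi$. Flipping $b_B$ changes $4n_0|B|$ switches. By (4), the integrated sum is at most $4kn_0h=4kK^2/\Lambda$. So the event has probability at most $Ck/(\Lambda K^2)$.

Since $|\theta|<K\Lambda$ in the window, these events contribute at most $Ck/K$ to $Z_j$. Outside them, and for $|\theta|\ge\Lambda$, Lemma 3 gives
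$$|\theta|/2\le m^{3/4}\operatorname{avg}_{e\in E(G)}\big(|\theta_e^+|+|\theta_e^-|\big).$$
Here $\theta_e^\pm$ is the terminal difference of the level $j-1$ network that $\pm b$ selects above $e$.

Each $|\theta_e^\pm|$ is at most $2\Lambda n_0<\Lambda K^{201}$. Terms below $\Lambda/K$ contribute at most $|\theta|/4$ to the right side. All remaining terms lie in the windows $i-1,\dots,i+200$, which satisfy (1) at level $j-1$. The selecting vector $b$ lies outside the selected networks, so each window contributes at most $Z_{j-1}$. This proves (6).

As $K\ge m^J$, iteration gives $Z_J\le Cm^2(Cm^{-1/4})^J\le m^{-J/5}$.

For the top terminals, apply (5) to the flows $1/K$ and $K$ on the extra gap. This gives
$$\pi_{\mathbf b}(|\theta|\ge K)+\int_{|\theta|<1/K}\theta^2\pi_{\mathbf b}\le C/K .$$
The windows $i=-1,0$ cover the remaining values of $\theta$. Therefore
$$\mathbb E\,\|g_{\mathbf b}(\cdot+\sigma_0)-g_{\mathbf b}\|_2^2=\mathbb E\int|1-e^{\mathrm i\theta}|^2\pi_{\mathbf b}\le Cm^{-J/5}.$$
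So some pair $\mu_{\mathbf b,x},\mu_{\mathbf b,x+\sigma_0}$ has images under $\Phi$ at distance at most $Crm^{-J/10}\le re^{-c\Upsilon(1/r)}$. By (3), its Wasserstein distance is at least $r$. QED.

## 4 An embedding with matching distortion

**Theorem 2.** *For every $d$, there is a map $\Phi$ from $\mathcal P_d$ into a Hilbert space such that, for all $\mu\ne\nu$ and $W=W_2(\mu,\nu)$,*
$$We^{-C_d\Upsilon(1/W)}\le\|\Phi(\mu)-\Phi(\nu)\|\le W .$$

Rescale the cube to a set $\Omega$ of diameter $1$. Fix a small $\delta=2^{-k_*}$ and a maximal $\delta/2$-separated set $Y\subset\Omega$. Put
$$n=|Y|,\quad q=\lceil\log n\rceil,\quad\Lambda=q^2,\quad K=e^{\sqrt{q\log q}},\quad J=\lceil4q/\log K\rceil+1 .$$
Note that $1/\delta\le n\le(C/\delta)^d$. We write $L$ for a fixed power of $q$, and $A$ for a fixed power of $K$. The powers are absolute but may change between lines. Thus $L=K^{o(1)}$ and $L^J\le A$.

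We will construct a map $\boldsymbol\Phi_\delta$ with
$$W_2(\mu,\mu')/A-\delta\le\|\boldsymbol\Phi_\delta(\mu)-\boldsymbol\Phi_\delta(\mu')\|\le A\,W_2(\mu,\mu').\tag{7}$$
Theorem 2 follows by taking the direct sum of $\boldsymbol\Phi_\delta/(k_*A)$ over all large $k_*$, and using the largest available $\delta\le W^2$.

The idea is to write the velocity of $\mu$ as a flow, and to store each component of the flow as an area rate $\operatorname{Im}\langle\Phi,\dot\Phi\rangle$. Each of $J$ stages shrinks the squared norms of the vectors by about $K$, and multiplies their squared speeds by only $L$.

### 4.1 Variables and weights

Dots denote derivatives. For a nonnegative array $U$, put $\mathcal I(U)=\sum\dot U^2/U$, with $0/0=0$. By Cauchy–Schwarz, $\mathcal I$ is subadditive under sums and integrals, and does not increase when indices are merged.

Fix a smooth nonincreasing function $\eta$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. It satisfies $\eta'^2\le C\min(\eta,1-\eta)$.

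Let $\ell_k=2^{-k}$. Define probability vectors $\kappa_k(x)$ on $Y$ by
$$\kappa_{0,y}=1/n,\qquad\kappa_{k,y}(x)\propto(1-|x-y|^2/\ell_k^2)_+^{2q}\quad(1\le k\le k_*),\qquad\kappa_{k_*+1}=\kappa_{k_*}.$$
Some $y$ is within $\ell_k/2$ of $x$, and $n^{1/q}\le e$. So Hölder's inequality gives
$$\sum_y|\nabla\kappa_{k,y}|^2/\kappa_{k,y}\le Cq^2/\ell_k^2 .\tag{8}$$

**Local scales.** For $1\le j\le J$ and $v=(k,y)$ with $0\le k\le k_*$, take variables $\zeta^j_v\in[\delta^2,1]$, nonincreasing in $j$. Put $s_0=2$ and
$$s_j(x)^2=\sum_v\zeta_v^j\ell_k^2\kappa_v(x),\qquad c_j(y,y')=|y-y'|\big(|y-y'|+s_j(y)+s_j(y')\big).$$
By (8), $s_j$ is $Cq^{3/2}$-Lipschitz. Let $d_j$ be the shortest-path metric on $Y$ generated by $c_j$. It is nonincreasing in $j$, and its nonzero values lie in $[\delta^2/4,4]$.

**Edges.** Let $r$ range over the powers of two from $r_*$ to $1$, where $r_*$ is the largest one with $\Lambda r_*<\delta^2/4$. An *edge* is a triple $a=(r_a,y,y')$, with $r_a$ in this range and $y,y'\in Y$. It is *$j$-short* if $d_j(y,y')\le\Lambda r_a$. Put
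$$\nabla_au=\frac{u(y)-u(y')}{r_a},\qquad\langle u,\operatorname{div}g\rangle=\sum_ag_a\nabla_au .$$

**Soft partitions.** Take further variables $\lambda^j_r(y)\in\mathbb R^Y$, subject to
$$\lambda^j_{r,z}(y)\le0=\lambda^j_{r,z}(z),\qquad r\big(\lambda^j_{r,z}(y)-\lambda^j_{r,z}(y')\big)\le c_j(y,y').\tag{9}$$
Put $\lambda^j_2=0$. Since $c_j$ is concave in $\zeta$, the admissible $\theta=(\zeta,\lambda)$ form a compact convex set $\mathcal K$. Define
$$p(\lambda)_z\propto e^{\lambda_z},\qquad P(\lambda)_z\propto e^{\lambda_z}\eta(-\lambda_z/2q),\qquad\hat p(\lambda)_z=p(\lambda)_z\,\eta(-\lambda_z/5q),$$
where $p$ and $P$ are probability vectors. For edges $b=(r,z,z')$ and $a=(r_a,y,y')$, put
$$F^j_b(y)=r\,P(\lambda^j_r(y))_z\,P(\lambda^j_{2r}(y))_{z'},\qquad\hat p^j_b(y)=\hat p(\lambda^j_r(y))_z\,\hat p(\lambda^j_{2r}(y))_{z'},$$
$$R^j_{ba}=\nabla_aF^j_b,\qquad\bar R^j_{ba}=\hat p^j_b(y)+\hat p^j_b(y').$$
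Note that $\sum_b\bar R^j_{ba}\le L$.

**Smoothing.** Let $\Theta^j_k=\eta(s_j^2/\ell_k^2)$ for $k<k_*$, and $\Theta_{k_*}^j=0$. Put
$$\rho^j_x=\kappa_0+\sum_{k}\Theta^j_k(x)\big(\kappa_{k+1}(x)-\kappa_k(x)\big),\qquad\nu^j=\int\rho^j_x\,d\mu .$$
Then $\nu^0$ is constant. For $j\ge1$, $\rho^j_x$ is a convex combination of the $\kappa_k(x)$ with $\ell_k^2\le s_j(x)^2\le8\ell_k^2$. In particular it is supported within $s_j(x)$ of $x$.

**Weights.** Let $\Xi^j_k=\eta(s_j^2/8\ell_k^2)\big(1-\eta(2s_{j-1}^2/\ell_k^2)\big)$. For $a=(\ell_k^2,y,y')$ with $k\le k_*$, put
$$G^j_a=\ell_k^2\int(\Theta^j_k-\Theta^{j-1}_k)\kappa_{k+1,y}\kappa_{k,y'}\,d\mu,\qquad V^j_a=\ell_k^2\int\Xi^j_k\kappa_{k+1,y}\kappa_{k,y'}\,d\mu .$$
Both vanish on other edges. We have $\Xi_k^j=1$ wherever $\Theta_k^j-\Theta_k^{j-1}$ or its derivative is nonzero. Hence
$$0\le G^j\le V^j,\qquad\operatorname{div}G^j=\nu^j-\nu^{j-1}.$$
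Finally, let $T^0=0$ and define
$$U^j_a=\frac{V^j_a+T^{j-1}_a}K+\frac{\delta^2}n\mathbf 1\{r_a=1,\ y=y'\},\qquad T^j_b=\sum_a\bar R^j_{ba}U^j_a .$$
These definitions give
$$\|V^j\|_1\le C\int s_{j-1}^2d\mu,\qquad\|T^j\|_1\le L\|U^j\|_1,\qquad\|U^j\|_1\le1 .\tag{10}$$

### 4.2 The equilibrium

For a function $\phi$ on $Y$, an edge $a=(r_a,y,y')$ and a scale $r$, put $\beta=\max(1,r/(\Lambda r_a))$ and
$$\phi_{a,0}=\phi(y),\qquad\phi_{a,1}=\phi(y'),\qquad\phi_{a,2}=\phi(y)+\beta(\phi(y')-\phi(y)).$$
Let $\mathcal Z(\lambda)=(\sum_ze^{\lambda_z})^{1/q}$ and $m_v=\ell_k^2(\int\kappa_v\,d\mu+\delta^2/n)$. Consider the convex function
$$\mathcal F(\theta;U)=\sum_{j,v}m_v(\zeta^j_v)^{1+1/q}+\sum_{j,a,r}\sum_{i=0}^2U^j_a\,\mathcal Z\big((\lambda^j_r)_{a,i}\big).$$
Call $\theta$ an *equilibrium* for $\mu$ if it minimizes $\mathcal F(\cdot\,;U(\theta))$ over $\mathcal K$.

Let $\mathbf F(\theta)$ be the gradient of $\mathcal F$ in its first argument, evaluated at $U=U(\theta)$. For any $\tau>0$, the equilibria are the fixed points of
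$$\theta\mapsto\operatorname{proj}_{\mathcal K}(\theta-\tau\mathbf F(\theta)).\tag{11}$$
They exist by Brouwer's theorem.

**Lemma 4.** *Every equilibrium has the following properties.*

*(a) If $\lambda^j_{r,z}(y)>-10q$, then $d_j(y,z)\le43qr$. Moreover, $U^j$ is supported on $j$-short edges.*

*(b) $\int s_J^2d\mu+\|U^J\|_1\le L\delta^2$.*

*(c) If $\nabla u$ is 2-Lipschitz and $h=|\nabla u|\le4$ on $\Omega$, then*
$$\sum_aU^j_a\big(|\nabla_au|-(126q)^j\big)_+^2\le\int h^2d\mu+\delta^2 .$$

**Proof.** The nonlinear constraints in (9) are strict at $\lambda=0$, and the others are polyhedral. So there are Lagrange multipliers $f^j_{r,z}(e)\ge0$, supported on the pairs $e=(y,y')$ of distinct points where the last constraint in (9) is tight. Put $f^j=\sum_{r,z}f^j_{r,z}$, $|e|=|y-y'|$ and $\Delta_e\phi=\phi(y')-\phi(y)$.

Fix $j,r,z$, and put $w_{a,i}=U^j_a\,\partial_z\mathcal Z((\lambda_r^j)_{a,i})$. Stationarity in $\lambda$ gives
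$$\sum_{a,i}w_{a,i}\phi_{a,i}\le r\sum_ef^j_{r,z}(e)\Delta_e\phi\tag{12}$$
whenever $\phi(z)=0$ and $\phi\ge0$ on $\{\lambda^j_{r,z}=0\}$. Equality holds if $\phi$ vanishes on that set. Stationarity in $\zeta$ gives
$$\sum_{j,e}f^j(e)\dot c_j(e)\le(1+1/q)\sum_{j,v}m_v(\zeta^j_v)^{1/q}\dot\zeta^j_v\tag{13}$$
for every direction $\dot\zeta$ that respects the bounds and the monotonicity of $\zeta$.

*A test inequality.* Suppose that $U^j$ is supported on $j$-short edges. On these edges, the largest coordinate of $(\lambda^j_r)_{a,i}$ lies in $[-1,1]$. Hence $\mathcal Z\asymp1$ and $w_{a,i}\asymp U^j_a\,p((\lambda^j_r)_{a,i})_z/q$.

Let $\Gamma(\xi)=\log(1+e^{\xi/2-16q})$. It is convex, and $0\le\Gamma'\le\frac12\min(1,\Gamma)$. Given $\psi\ge0$ with $\psi(z)=0$, put $\xi=\psi/r+\lambda^j_{r,z}$ and $\phi=\Gamma(\xi)-\Gamma(0)$.

On a tight pair, $r\Delta_e\phi\le(|\Delta_e\psi|-c_j(e))_+$. On a short edge with $\beta>1$,
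$$\beta|\xi(y')-\xi(y)|\le2+(|\nabla_a\psi|-\Lambda)_+ ,$$
so convexity gives $(\Gamma\circ\xi)_{a,2}\ge-(|\nabla_a\psi|-\Lambda)_+$. For $\beta=1$ this term is nonnegative.

Let $\pi_y$ be the total weight $U^j$ of the edge ends at $y$. Then (12) yields
$$\frac cq\sum_y\pi_y\,p(\lambda^j_r(y))_z\,\Gamma(\xi(y))\le Ce^{-16q}+\sum_aw_{a,2}(|\nabla_a\psi|-\Lambda)_++\sum_ef^j_{r,z}(e)(|\Delta_e\psi|-c_j(e))_+ .\tag{14}$$

*(a)* We use induction on $j$. On the support of $\Xi^j_k$ we have $s_j\le4\ell_k$, so $V^j$ is supported on $j$-short edges. By induction the same holds for $T^{j-1}$, and hence for $U^j$.

Take $\psi=d_j(z,\cdot)$ in (14). Both sums on the right vanish. If $\lambda^j_{r,z}(y)>-10q$, then $\pi_y\,p(\lambda^j_r(y))_z\ge e^{-14q}$. So $\Gamma(\xi(y))\le1$, and $d_j(y,z)\le43qr$. It follows that $T^j$ is supported on $j$-short edges, and these are also $(j+1)$-short.

*(b)* Take $\phi=-\lambda^j_{r,z}$ in (12), and sum over $r,z$. The entropy of $p(\lambda)$ is at most $q$, so $-\sum_zp(\lambda)_z\lambda_z\le q+1$ whenever $\max_z\lambda_z\ge-1$. Thus $\sum_ef^j(e)c_j(e)\le L\|U^j\|_1$.

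Use (13) with $\dot\zeta^i=\delta^2-\zeta^i$ for $i\ge j$, and zero for $i<j$. Since $-\dot c_i\le c_i$ and $\zeta^{1/q}\ge e^{-2}$,
$$\sum_{i\ge j}\int s_i^2d\mu\le L\sum_{i\ge j}\|U^i\|_1+L\delta^2 .$$
Put $M_j=\sum_{i\ge j}(\int s_i^2d\mu+\|U^i\|_1)$. By (10), $M_1\le L$ and $M_j\le(L/K)M_{j-1}+L\delta^2$. The choice of $J$ gives (b).

*(c)* Put $H=\int h^2d\mu+\delta^2$. We first show that, for $t_0\ge24$,
$$\sum_ef^j(e)\frac{(|\Delta_eu|-t_0c_j(e))_+^2}{c_j(e)}\le LH.\tag{15}$$
Since $|\Delta_eu|\le|e|(h(y)+|e|)$, the fraction vanishes unless $h(y)>24s_j(y)$. It is always at most $|e|h(y)^2/s_j(y)$.

Let $\mathcal V$ consist of the $v=(k,y'')$ with $\zeta^j_v<1$ and $h(y'')\ge4\ell_k$. Put $\sigma=\sum_{v\in\mathcal V}\ell_k^2\kappa_v$. On the support of each such $\kappa_v$ we have $h\ge2\ell_k$, so $\sigma\le h^2$.

Conversely, suppose $h(y)>24s_j(y)$, and choose $\ell_k\in(h(y)/12,h(y)/6]$. At this level, the indices with $\zeta_v^j=1$ carry $\kappa_k(y)$-mass at most $s_j(y)^2/\ell_k^2\le1/4$. All other indices with $\kappa_v(y)>0$ lie in $\mathcal V$. Hence $\sigma(y)\ge h(y)^2/192$.

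In (13), take $\dot\zeta^i_v=1$ if $v\in\mathcal V$ and $\zeta^i_v=\zeta^j_v$, and zero otherwise. This gives $\sum_ef^j(e)|e|\sigma(y)/s_j(y)\le LH$, and (15) follows.

Now take $\psi=|u-u(z)|/t$ in (14), with $t\ge24$. Where $\lambda^j_{r,z}>-10q$, we have $\Gamma(\xi)\ge\frac12(\psi/r-42q)_+$. Multiply by $t$, sum over $r,z$, and use $|u(z)-u(z')|\le|u(z)-u(y)|+|u(y)-u(z')|$. The scale $2$ contributes nothing, because $u$ oscillates by at most $4$. We get
$$\sum_bT^j_b(|\nabla_bu|-126qt)_+\le L\Big[te^{-15q}+\sum_aU^j_a(|\nabla_au|-t)_++\sum_ef^j(e)(|\Delta_eu|-tc_j(e))_+\Big].$$
The left side vanishes for $t\ge n^3$. Integrate over $(126q)^j\le t\le n^3$, and apply (15). If $B_j$ denotes the left side of (c), the result is
$$\sum_bT^j_b\big(|\nabla_bu|-(126q)^{j+1}\big)_+^2\le L(B_j+H).$$

For $a=(\ell_k^2,y,y')$ and any $x$ within $\ell_k$ of both ends, $|\nabla_au|\le4+2h(x)/\ell_k$. Hence $\sum_aV^j_a(|\nabla_au|-4)_+^2\le LH$ for every $j$. Therefore $B_1\le LH/K$ and $B_{j+1}\le(L/K)(B_j+H)$, which proves (c). QED.

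### 4.3 Stability along geodesics

Let $\mu_t$ be a geodesic of length $W$, generated by a plan $\gamma$. For a variation $\dot\theta$, put
$$N^j_a=\sum_{r,i,z}p\big((\lambda^j_r)_{a,i}\big)_z\,(\dot\lambda^j_{r,z})_{a,i}^2,\qquad\mathcal Q=\sum_{j,v}m_v\frac{(\dot\zeta^j_v)^2}{\zeta^j_v}+\sum_{j,a}U^j_aN^j_a .$$
Because of the terms $\delta^2/n$, the form $\mathcal Q$ is positive definite, uniformly in $\mu$ and $\theta$.

**Lemma 5.** *Each $\mu$ has exactly one equilibrium. Along $\mu_t$ it is Lipschitz in $t$, and almost everywhere*
$$\mathcal Q+\int\Big(\frac d{dt}s_j(x_t)\Big)^2d\gamma+\mathcal I(V^j)+\mathcal I(U^j)+\sum_a\frac{(\dot G^j_a)^2}{V^j_a}\le LW^2 .$$

**Proof.** At an equilibrium, vary $t$ and $\theta$ independently, and put $E=\mathcal Q+\dot t^2W^2$. By (8) and Cauchy–Schwarz, the total variation $\dot s_j$ of $s_j(x_t)$ satisfies
$$\dot s_j^2\le L|\dot x|^2+\sum_v\ell_k^2\kappa_v(\dot\zeta_v^j)^2/\zeta^j_v .$$
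So $\int\dot s_j^2d\gamma\le LE$.

Derivatives of the cutoffs occur only where the relevant $s$ is comparable to $\ell_k$. Thus $(\dot\Xi^j_k)^2$, $(\dot\Theta^j_k)^2$ and $(\dot\Theta^{j-1}_k)^2$ are all at most $C\,\Xi^j_k(\dot s_j^2+\dot s_{j-1}^2)/\ell_k^2$. With (8), this gives
$$\mathcal I(V^j)+\sum_a(\dot G^j_a)^2/V^j_a\le LE,\qquad\mathcal I(m)\le L\dot t^2W^2 .$$
Direct differentiation gives $\mathcal I(\hat p(\lambda))\le C\sum_zp_z\dot\lambda_z^2$. Hence $\mathcal I(T^j)\le L(\mathcal I(U^j)+\mathcal Q)$. By induction on $j$,
$$\mathcal I(U^j)\le LE/K .$$

The Hessian of $\mathcal Z$ is at least $q^{-2}\mathcal Z\sum_zp_z\dot\lambda_z^2$, and $\mathcal Z\asymp1$ on the support of $U$. So the Hessian of $\mathcal F$ is at least $\mathcal Q/L$. Estimating the terms with $\dot m$ and $\dot U$ by Cauchy–Schwarz, we get
$$\langle\dot{\mathbf F},\dot\theta\rangle\ge\frac{\mathcal Q}L-L|\dot t|W\sqrt{\mathcal Q}-L\sqrt{\frac{E\mathcal Q}K}\ge\frac{\mathcal Q}L-L\dot t^2W^2 .\tag{16}$$

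With $\dot t=0$, (16) shows that the Jacobian of $\mathbf F$ has positive definite symmetric part at every equilibrium. For small $\tau$, the map (11) is therefore a strict contraction near each of its fixed points. Each fixed point is isolated and has index $1$. On a compact convex set the indices sum to $1$, so the equilibrium is unique. By compactness it is continuous in $t$.

Adding the optimality conditions at $t$ and $t'$ gives
$$\langle\mathbf F_{t'}(\theta_{t'})-\mathbf F_t(\theta_t),\ \theta_{t'}-\theta_t\rangle\le0 .$$
Expand $\mathbf F$ to first order and use (16). This gives $\limsup_{t'\to t}\mathcal Q(\theta_{t'}-\theta_t)/|t'-t|^2\le LW^2$, and the remaining bounds follow. QED.

From now on, all quantities are evaluated at the equilibrium.

**Lemma 6.** *(a) $\operatorname{div}(R^jg)=\operatorname{div}g$ for every array $g$ on the edges.*

*(b) If $U^j_a>0$, then $|R^j_{ba}|\le\Lambda^2\bar R^j_{ba}$ and $\sum_b\big((\dot R^j_{ba})^2+(\dot{\bar R}^j_{ba})^2\big)/\bar R^j_{ba}\le LN^j_a$.*

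*(c) Along the geodesic, $\sum_b\langle F^j_b,\dot\nu^j\rangle^2/T^j_b\le LKW^2$.*

**Proof.** We omit $j$.

*(a)* By Lemma 4(a), $P(\lambda_{r_*}(y))$ is the point mass at $y$. Summation over $r$ telescopes:
$$\sum_bF_b(y)\nabla_bu=u(y)-\operatorname{avg}_Yu .$$
Apply $\nabla_a$ to this identity.

*(b)* The bound for $\dot{\bar R}$ follows from the bound on $\mathcal I(\hat p)$ above. If $\max_z\lambda_z\ge-1$, the normalizing sums of $P$ and $p$ are comparable. Put $[h]_z=|h_z|+\|h\|_{L^2(p)}$. Differentiation gives
$$P_z\le Cp_z,\qquad|DP_z[h]|\le Cp_z[h]_z,\qquad|D^2P_z[h,h']|\le Cp_z[h]_z[h']_z ,$$
and all three left sides vanish for $\lambda_z\le-4q$.

Let $b$ have scale $r$. If $r\le\Lambda r_a$, apply the first two bounds at each end of $a$ separately.

Otherwise, write $R_{ba}$ as the integral of a derivative along the segment from $\lambda(y)$ to $\lambda(y')$, at the scales $r$ and $2r$ together. Each coordinate changes by at most $1/\beta\le1$ on this segment. So, wherever the integrand or its derivative is nonzero, $p_zp_{z'}$ is comparable to $\hat p_b(y)$. The second bound gives $|R_{ba}|\le C\Lambda\hat p_b(y)$. The second and third bounds give the estimate for $\dot R_{ba}$, because $\beta(\dot\lambda(y')-\dot\lambda(y))=\dot\lambda_{a,2}-\dot\lambda_{a,0}$ and the three vectors $p(\lambda_{a,i})$ are comparable.

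*(c)* Fix $x=x_t$ and $s=s_j(x)$. Let $\bar\kappa$ be the sum of the $\kappa_k(x)$ with $\ell_k^2\le s^2\le8\ell_k^2$. For these $k$ we have $\Xi_k(x)=1$. Hence
$$\int s^2\sum_y\hat p_b(y)\bar\kappa_y\,d\gamma\le8KT_b,\qquad s^2\sum_y\dot\rho_x(y)^2/\bar\kappa_y\le L(|\dot x|^2+\dot s^2).$$
The vector $\dot\rho_x$ has sum zero, and its support has $d_j$-diameter at most $\Lambda s^2$. Use $F_b\le Cr\hat p_b$ if $r\le\Lambda s^2$, and the segment estimate from (b) otherwise. In both cases,
$$|\langle F_b,\dot\rho_x\rangle|\le Ls^2\sum_y\hat p_b(y)|\dot\rho_x(y)| .$$
Integrate, apply Cauchy–Schwarz, sum over $b$, and use Lemma 5. QED.

### 4.4 The embedding and its Lipschitz constant

Inner products are now complex, and conjugate-linear in the first variable. The coherent state
$$\operatorname{Coh}(\Phi)=e^{-|\Phi|^2/2}\bigoplus_{l\ge0}\Phi^{\otimes l}/\sqrt{l!}$$
is a unit vector. For $M>0$ and $G\in\mathbb R$, put $E_M(G,\Phi)=\sqrt M\,e^{\mathrm iG/M}\operatorname{Coh}(\Phi/\sqrt M)$. Then
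$$\langle E_M(G,\Phi),E_M(G',\Phi')\rangle=M\exp\frac{-\frac12|\Phi'-\Phi|^2+\mathrm i\,(G'-G+\operatorname{Im}\langle\Phi,\Phi'\rangle)}M .\tag{17}$$
With $\omega=\dot G+\operatorname{Im}\langle\Phi,\dot\Phi\rangle$, differentiation gives
$$\operatorname{Im}\langle E_M,\dot E_M\rangle=\omega,\qquad|\dot E_M|^2=|\dot\Phi|^2+\omega^2/M .\tag{18}$$

Let $\vartheta(t)=\cos(\frac\pi2\log_2t)$ on $[1/2,2]$, and zero elsewhere. Thus $\sum_{M\in2^{\mathbb Z}}\vartheta(t/M)^2=1$ for $t>0$. Put $R^{j,\pm}=\Lambda^2\bar R^j\pm R^j/2$. Starting from $\Phi^0=0$, define
$$\Psi^j_a=\bigoplus_{M\in2^{\mathbb Z}}\vartheta(U^j_a/M)\,E_M(G^j_a,\Phi^{j-1}_a),\qquad\Phi^j_b=\bigoplus_a\Big(\sqrt{R^{j,+}_{ba}}\,\Psi^j_a\oplus\sqrt{R^{j,-}_{ba}}\,\overline{\Psi^j_a}\Big).$$
Summands with $U^j_a=0$ are zero. For the others, $R^{j,\pm}_{ba}\asymp\Lambda^2\bar R^j_{ba}$. Consequently
$$|\Psi^j_a|^2\le2U^j_a,\qquad|\Phi^j_b|^2\le LT^j_b .\tag{19}$$

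Along a geodesic, each summand is continuous. It is locally Lipschitz where its weight is positive, and zero elsewhere. So it suffices to bound derivatives almost everywhere.

Put $\omega^j_a=\dot G^j_a+\operatorname{Im}\langle\Phi^{j-1}_a,\dot\Phi^{j-1}_a\rangle$, which vanishes where $U_a^j=0$. By (18), Lemma 6(a) and induction,
$$\operatorname{div}\omega^j=\dot\nu^j,\qquad\operatorname{Im}\langle\Phi^j_b,\dot\Phi^j_b\rangle=(R^j\omega^j)_b=\langle F^j_b,\dot\nu^j\rangle .$$
Lemmas 5 and 6(c) now give $\sum_a(\omega^j_a)^2/U^j_a\le LK^2W^2$. By (18) and Lemma 6(b),
$$\|\dot\Psi^j\|^2\le\|\dot\Phi^{j-1}\|^2+C\sum_a\frac{(\omega^j_a)^2+(\dot U^j_a)^2}{U^j_a}\le\|\dot\Phi^{j-1}\|^2+LK^2W^2,$$
$$\|\dot\Phi^j\|^2\le L\|\dot\Psi^j\|^2+L\mathcal Q .$$
The factor $K^2$ enters only additively, so all these squared speeds are at most $L^JK^2W^2$. Together with Lemma 5, this proves the upper bound in (7) for
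$$\boldsymbol\Phi_\delta=\big(\Phi^j,\ \Psi^j,\ \sqrt{U^j},\ \sqrt{V^j},\ \sqrt{V^j+G^j}\big)_{1\le j\le J}.$$

### 4.5 Separation of distant measures

Fix $\mu,\mu'$, and put $W=W_2(\mu,\mu')$. Primes refer to $\mu'$, and $\Delta$ denotes the primed value minus the unprimed one. Put
$$\varepsilon=\|\Delta\boldsymbol\Phi_\delta\|+\delta,\qquad S^j=U^j+U'^j .$$
We must show that $W\le A\varepsilon$. Let $u$ be given by Lemma 1.

Call an array $g$ *negligible* if $\|g\|_1\le A\varepsilon^2$ and $|g|\le AS^j$ for some $j$. Apply Lemma 4(c) to both measures, and then Cauchy–Schwarz. For negligible $g$, this gives
$$|\langle u,\operatorname{div}g\rangle|\le(126q)^J\|g\|_1+\big(A\|g\|_1(W^2+\delta^2)\big)^{1/2}\le A\varepsilon(\varepsilon+W).\tag{20}$$

Define
$$o^j_b=\operatorname{Im}\langle\Phi^j_b,\Phi'^j_b\rangle,\qquad\iota^j=\Delta G^j+o^{j-1},\qquad w^j_a=\operatorname{Im}\langle\Psi^j_a,\Psi'^j_a\rangle .$$
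Call $a$ *good* at stage $j$ if $U^j_a$ and $U'^j_a$ are positive and within a factor $2$. Let $\hat w^j$ be $w^j$ restricted to good edges. By Lemma 6(a),
$$\Delta\nu^J=\operatorname{div}\iota^J+\sum_{j<J}\Big(\operatorname{div}(\iota^j-\hat w^j)+\operatorname{div}(R^j\hat w^j-o^j)\Big).\tag{21}$$
We check that all three kinds of arrays in (21) are negligible.

*The array $\iota^J$.* We have $|o^{j-1}_a|\le|\Phi^{j-1}_a||\Delta\Phi^{j-1}_a|$. The last two components of $\boldsymbol\Phi_\delta$ control $\Delta G^j$ in the same way. With (19), this gives
$$|\iota^j|\le AS^j,\qquad\sum_a(\iota^j_a)^2/S^j_a\le A\varepsilon^2 .\tag{22}$$
By Lemma 4(b), $\iota^J$ is negligible.

*The array $\iota^j-\hat w^j$.* It is bounded by $AS^j$. Edges that are not good have total $S^j$-weight at most $C\|\Delta\sqrt{U^j}\|^2\le C\varepsilon^2$. On a good edge, combine (17) with the inequalities
$$|Me^{-x/M}\sin(\iota/M)-\iota|\le x+\iota^2/M\quad(x\ge0),$$
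$$0\le1-\sum_M\vartheta(U_a^j/M)\vartheta(U'^j_a/M)\le C\big|\Delta\sqrt{U^j_a}\big|^2/S^j_a .$$
The result is
$$|w^j_a-\iota^j_a|\le C|\Delta\Phi^{j-1}_a|^2+C(\iota^j_a)^2/S^j_a+A\big|\Delta\sqrt{U^j_a}\big|^2 .$$
By (22), the sum over $a$ is at most $A\varepsilon^2$.

*The array $R^j\hat w^j-o^j$.* By (19) and Lemma 6(b), it is bounded by $L(T^j+T'^j)\le AS^{j+1}$. Omitting $j$, we have
$$o_b-(Rw)_b=\sum_{a,\pm}\pm\sqrt{R^\pm_{ba}}\ \big(\Delta\sqrt{R^\pm_{ba}}\big)\,w_a ,$$
where only edges with $U_a,U'_a>0$ contribute. Now $|w_a|\le|\Psi'_a||\Delta\Psi_a|$, and
$$\big|\Delta\sqrt{R^\pm_{ba}}\big|\,|\Psi'_a|\le\big|\Delta\big(\sqrt{R^\pm_{ba}}\,\Psi_a\big)\big|+\sqrt{R^\pm_{ba}}\,|\Delta\Psi_a| .$$
By Cauchy–Schwarz, $\|o-Rw\|_1\le L\varepsilon^2$. Also $\|R(w-\hat w)\|_1\le L\varepsilon^2$, by the weight bound for edges that are not good.

Thus (20) and (21) give $|\langle u,\Delta\nu^J\rangle|\le A\varepsilon(\varepsilon+W)$. By Lemma 4(b),
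$$|\langle u,\mu-\nu^J\rangle|\le\int s_J(h+s_J)\,d\mu\le L\delta(W+\delta),$$
and the same holds for $\mu'$. Lemma 1 now gives $W^2/2\le A\varepsilon(\varepsilon+W)$, so $W\le A\varepsilon$. This proves (7), and with it Theorem 2. QED.

## 5 Gaussian Process regression over multivariate probability measures

Say that a valid kernel with $k(\mu,\mu)=1$ *resolves scale $r$ within a factor $D$* if
$$W_2(\mu,\nu)\le r/D\ \Rightarrow\ k(\mu,\nu)\ge0.995,\qquad W_2(\mu,\nu)\ge r\ \Rightarrow\ k(\mu,\nu)\le1/2 .$$

**Theorem 3.** *(a) For every $d$ and $\rho>0$, there is a PD kernel on $\mathcal P_d$ of the form*
$$k(\mu,\nu)=\exp\Big(-\frac{W_2^2(\mu,\nu)}{2\rho(\mu,\nu)^2}\Big),\qquad1\le\frac{\rho(\mu,\nu)}\rho\le e^{C_d\Upsilon(1/W_2(\mu,\nu))}.$$

*(b) For fixed $d\ge3$ and small $r$, the least factor within which a valid kernel can resolve scale $r$ is $e^{\Theta(\Upsilon(1/r))}$.*

**Proof.** For (a), take $k_\Phi$ with $\Phi$ from Theorem 2. The choice $\rho=\frac12re^{-C_d\Upsilon(1/r)}$ gives the upper bound in (b).

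For the lower bound, let $\Psi$ be a feature map of a kernel that resolves $r$ within $D$. Measures within $r/D$ have images within $0.1$. Since $\mathcal P_d$ is geodesic, $\Psi$ is $0.2D/r$-Lipschitz on a maximal $r/D$-separated set. Extend this restriction to $\mathcal P_d$ with the same constant. The extension is within $0.3$ of $\Psi$ everywhere.

Apply Theorem 1 to the extension. It provides a pair with $W_2(\mu,\nu)\ge r$ and
$$1\le\|\Psi(\mu)-\Psi(\nu)\|\le0.6+0.2De^{-c\Upsilon(1/r)} .$$
Hence $D\ge e^{c\Upsilon(1/r)}$. QED.

**Corollary 3.1.** *Fix $d\ge3$. Let $X_n$ be the set of measures $\frac1n\sum_{i=1}^n\delta_{x_i}$ with $x_i\in\{0,\frac1n,\dots,1\}^d$. The least distortion of $(X_n,W_2)$, in Hilbert space or in $L_1$, is*
$$\exp\Big(\Theta\big(\sqrt{\log n\,\log\log n}\big)\Big).$$

**Proof.** Distinct elements are at distance at least $n^{-3/2}$, so Theorem 2 gives the upper bound in Hilbert space. Hilbert space embeds isometrically into $L_1$, so it remains to prove the lower bound there.

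Suppose that $W_2(\mu,\nu)\le\|f(\mu)-f(\nu)\|_1\le DW_2(\mu,\nu)$ on $X_n$. Partition the cube into cells of side about $n^{-1/(d+2)}$, and round their masses to multiples of $1/n$. This assigns to each $\mu\in\mathcal P_d$ some $\bar\mu\in X_n$ within distance $r^2:=C_dn^{-1/(d+2)}$.

The kernel $\exp(-2\|f(\bar\mu)-f(\bar\nu)\|_1/r)$ is valid, because $L_1$ distances are squared Hilbert distances. If $D\le1/(1600r)$, it resolves scale $r$ within the factor $800D$, and Theorem 3(b) applies. Otherwise $D$ is already polynomial in $n$. QED.

**Remark 1.** The map of Theorem 2 is Lipschitz, and its inverse is Hölder with every exponent below $1$. For $d\ge3$, Theorem 1 excludes the exponent $1$, even with a correction by any power of the logarithm.

## 6 Conclusions

In every fixed dimension $d\ge3$, the least loss in replacing $W_2$ by a Hilbertian distance at scale $r$ is $e^{\Theta(\Upsilon(1/r))}$. A WSE kernel with a pair-dependent length-scale attains this order, and no GP covariance improves on it.

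Three limitations remain. The networks of Sec. 3 are not planar, so for $d=2$ only the upper bound is proved here. The constants in the exponents are not matched. Finally, the results are asymptotic and concern existence; we make no claim about the cost of evaluating the kernel or about its performance on data.
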